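\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bU}{\mathbb{U}}
\newcommand{\bX}{\mathbb{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
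\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{EXISTENCE AND FORM OF THE REPRODUCING KERNEL IN LINEAR QUADRATIC MEAN FIELD CONTROL WITH CONTROLLED DIFFUSION}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The trajectories of a linear-quadratic mean-field control problem are known to form a reproducing kernel Hilbert space when the noise is additive, the state weights are nonnegative and the control weight is uniformly positive. We remove these three assumptions and determine exactly when a kernel exists. The coefficients are bounded and deterministic, and the initial information is assumed to distinguish the state from its (conditional) means. The control may enter the diffusion, there may be a common noise, and the weights may be indefinite or singular. We prove that the trajectories, normed by the cost, can be completed into a reproducing kernel Hilbert space of bounded functions if and only if a generalized Riccati equation has a solution satisfying explicit sign, range and integrability conditions. This is strictly weaker than uniform convexity. The kernel is then given by one backward and one forward linear equation. For costs without a state-control cross term, we deduce how much nonconvexity a nonlinear terminal cost may have. In mean-variance portfolio selection, the kernel exists exactly when there is a square integrable market price of risk.
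\end{abstract}

\section{INTRODUCTION}

\paragraph{Context.} This article concerns linear-quadratic (LQ) mean-field control (MFC) problems such as
\begin{equation}\label{eq:intro}
\begin{aligned}
\min_{V(\cdot)}\quad&\frac12\,\bE\Big[\cJ_TX(T)\cdot X(T)+\int_0^T(\cM X\cdot X+\cN V\cdot V)\,ds\Big]+\Phi(X(T))\\
\text{s.t.}\quad&dX=(\cF X+\cG V+f)\,ds+(\cC X+\cD V+\eta)\,dw,\qquad X(0)=X^0.
\end{aligned}
\end{equation}
Each calligraphic coefficient acts on a random vector and on its mean, as in $\cF X=FX+\bar F\,\bE X$, and $\Phi$ may be a nonlinear function of the law of $X(T)$. The kernel approach takes the quadratic part of the cost as a squared norm on the trajectories. If this produces a reproducing kernel Hilbert space (RKHS), then \eqref{eq:intro} becomes an unconstrained problem in that space, and its solution is expressed through the kernel. We ask for which data this happens, and what the kernel is.

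\paragraph{Related work.} The RKHS of a deterministic LQ problem was identified by \citet{AF21}, and by \citet{AFB22} for infinite-dimensional states. Our starting point is \citet{AFB23}; see also \citet{AFB24}. Theorems~2 and~5 of the former give the kernel of \eqref{eq:intro} when $\cC=\cD=0$, the state weights are nonnegative and $\cN$ is uniformly positive. That article leaves open the case of a controlled diffusion, and names as a target the mean-variance problem of \citet{AD11}. Since then, \citet{AFB25} have introduced a kernel and a controllability Gramian for stochastic LQ control with control in the drift and in the volatility. We know this last work through its abstract, which announces neither mean-field terms nor an existence criterion, and we claim no novelty for the kernel of a problem with standard weights and no mean-field terms. Note that mean-variance selection needs more than $\cD\ne0$. It has $\cN=0$, and its terminal weight vanishes on the constants.

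Indefinite weights have a long history in Riccati theory, going back to \citet{CLZ98}, and pseudo-inverses appear in \citet{AMZ01}. The two Riccati equations of MFC are due to \citet{Yong13}, and common noise is treated by \citet{Pham16}. \citet{SLY16} proved that uniform convexity of the cost in the control is equivalent to a Riccati solution whose effective control weight $\cR$ is uniformly positive. \citet{Sun17} extended this to MFC, and \citet{LSY16} characterized closed-loop solvability there. We borrow from \citet{SLY16} the perturbation of $\cN$ by $\eps I$ and the iteration on linear equations, the latter in the tradition of \citet{Wonham68}. Among recent works on random coefficients, \citet{WY26} study operator Riccati equations for MFC, \citet{ZYM26} treat degenerate problems through Riccati equations with an additional measure term, and \citet{SXZ26} allow a slightly negative terminal weight on the mean. The existence of a kernel is a different property from the solvability notions above: it neither implies nor follows from the existence of square integrable optimal controls.

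\paragraph{Contributions.} We keep the coefficients bounded and deterministic, as in \citet{AFB23}. We also assume that the initial information is not degenerate, see \eqref{eq:levels}; in their setting this holds as soon as the reference measure is not a Dirac mass. We impose no sign or invertibility condition on the weights, and we allow controlled diffusion, common noise and a state-control cross term. Theorem~\ref{thm:main} states that the trajectories can be completed into a RKHS of bounded functions if and only if the Riccati equation has a solution which satisfies sign and range conditions together with
\[
\cG\cR^\dagger\cG^*\in L^1(0,T),\qquad \cD\cR^\dagger\cD^*\in L^\infty(0,T).
\]
It also gives the kernel, describes the completed space, and says when no completion is needed. The main difficulty is necessity. One has to produce an absolutely continuous Riccati solution although $\cR$ may degenerate, and we do so through a monotone $L^1$ bound on the perturbed problems. The same theorem shows that, in our setting,
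\begin{center}
\emph{a kernel exists exactly when no integrable linear cost on the state can drive the value to $-\infty$.}
\end{center}

Section~\ref{sec:problem} sets up the problem and Section~\ref{sec:kernel} contains the main theorem. Section~\ref{sec:solving} applies it, in the absence of a cross term, to nonconvex terminal costs. Section~\ref{sec:mv} treats mean-variance selection with a possibly degenerate volatility.

\section{LQ MFC PROBLEMS WITH CONTROLLED DIFFUSION}\label{sec:problem}

\subsection{PRELIMINARIES}

Let $w=(w^1,\dots,w^k)$ be a standard Wiener process on a complete probability space, and let $\cW^0$ be a $\sigma$-algebra independent of $w$. We set $\cW^s=\cW^0\vee\sigma(w(\tau),\tau\le s)$. All $\sigma$-algebras contain the null sets. For random vectors of any dimension we write
\[
(Y,Z)=\bE[Y\cdot Z],\qquad |Z|^2=(Z,Z).
\]
Let $H_s=L^2(\cW^s;\R^n)$ and $H=H_T$. We denote by $L^2_\cW$ and $L^1_\cW$ the Banach spaces of progressively measurable processes with $\|V\|^2=\int_0^T|V(s)|^2ds<\infty$ and $\int_0^T|V(s)|\,ds<\infty$ respectively. We put $\|X\|_\infty=\sup_s|X(s)|$. For $\eta=(\eta_1,\dots,\eta_k)$ with values in $(\R^n)^k$, $\eta\,dw$ stands for $\sum_j\eta_j\,dw^j$.

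To treat means and conditional means together, we fix $A\ge1$ levels of information. They are given by $\sigma$-algebras
\begin{equation}\label{eq:levels}
\cI_1\subsetneq\cI_2\subsetneq\dots\subsetneq\cI_A=\cW^0
\end{equation}
and by a level $\nu(j)\in\{1,\dots,A\}$ for each $w^j$. Let $\bE_a$ be the conditional expectation given $\cI_a$ and the paths of the $w^j$ with $\nu(j)\le a$. Set $\bE_0=0$ and $\Pi_a=\bE_a-\bE_{a-1}$. The $\Pi_a$ are mutually orthogonal projections whose sum is the identity of $H$. By independence they preserve each $H_s$, so they act on $L^1_\cW$ and $L^2_\cW$.

A \textbf{block operator} is an operator $\cF=\sum_aF_a\Pi_a$, where the $F_a$ are deterministic matrices of a common size. Products, adjoints, square roots and Moore--Penrose inverses $\cF^\dagger$ are computed block by block. For each $a$ there is a bounded, real, $\cW^0$-measurable variable $\vartheta_a$ with $\Pi_a\vartheta_a=\vartheta_a$ and $|\vartheta_a|=1$. Indeed, take $\vartheta_1=1$, and for $a\ge2$ normalize $\one_B-\bE[\one_B|\cI_{a-1}]$ with $B\in\cI_a\setminus\cI_{a-1}$. For a deterministic vector $e$ and a random vector $Z$,
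\begin{equation}\label{eq:theta}
\cF(\vartheta_ae)=\vartheta_aF_ae,\qquad \bE[\vartheta_a\cF Z]=F_a\,\bE[\vartheta_aZ].
\end{equation}
In particular the operator norm of $\cF$ is $|\cF|=\max_a|F_a|$, and inequalities between symmetric block operators hold block by block and can be tested on $H_0$.

\begin{remark}[Models covered]
Take $A=2$, $\cI_1$ trivial and all $\nu(j)=2$. Then $\Pi_1=\bE$, and $FX+\bar F\,\bE X$ has blocks $F_1=F+\bar F$ and $F_2=F$. Condition \eqref{eq:levels} says that $\cW^0$ is not trivial. The random push-forward maps $x\mapsto X_x$ of \citet{AFB23} fit in by replacing the probability $\mathbb P$ with $\mathbb P\otimes m$, where $m$ is their reference measure, and including the label $x$ in $\cW^0$. Giving level $1$ to some of the $w^j$ makes them a common noise. Finally, if all coefficients of the control have vanishing blocks above level $a$, then only $\bE_aV$ matters. This describes a controller who knows only the information of level $a$, and it is allowed because nothing is assumed invertible.
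\end{remark}

For a symmetric block operator $\cP$ on $H$, we define a block operator on $H^k$ by
\begin{equation}\label{eq:sharp}
(\cP^\sharp\eta)_j=\sum_aP_{\max(a,\nu(j))}\Pi_a\eta_j .
\end{equation}
The map $\cP\mapsto\cP^\sharp$ is linear and preserves order. In the usual mean-field case it is the diffusion weight of \citet{WY26}.

\begin{lem}\label{lem:ito}
Let $dX=f\,ds+\eta\,dw$ with $X(0)\in H_0$, $f\in L^1_\cW$ and $\eta\in L^2_\cW$. Let $\cP(\cdot)$ be an absolutely continuous symmetric block operator. Then $(\cP X,X)$ is absolutely continuous, with derivative $(\dot\cP X,X)+2(\cP X,f)+(\cP^\sharp\eta,\eta)$.
\end{lem}

\begin{proof}
The variable $\bE_a\int\eta_j\,dw^j$ equals $\int\bE_a\eta_j\,dw^j$ if $\nu(j)\le a$, and $0$ otherwise. This follows from independence for step processes, and then by density. Hence $\Pi_aX$ has drift $\Pi_af$, and its $j$-th diffusion coefficient is $0$ if $a<\nu(j)$, $\bE_a\eta_j$ if $a=\nu(j)$, and $\Pi_a\eta_j$ if $a>\nu(j)$. Apply It\^o's formula to $P_a\Pi_aX\cdot\Pi_aX$. The stochastic integrals are martingales, since the running supremum of $\Pi_aX$ is square integrable. Taking expectations and summing over $a$ gives the result.
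\end{proof}

The next lemma is the classical duality of \citet{Bismut73}, for coefficients which are only integrable in time.

\begin{lem}\label{lem:dual}
Let $\cA(\cdot)\in L^1(0,T)$ and $\cB(\cdot)\in L^2(0,T)$ be block operators, and let $X^0\in H_0$, $f\in L^1_\cW$, $\eta\in L^2_\cW$, $z\in H_t$. The equations
\begin{align*}
dX&=(\cA X+f)\,ds+(\cB X+\eta)\,dw,&X(0)&=X^0,\\
-dp&=(\cA^*p+\cB^*q)\,ds-q\,dw\quad\text{on }[0,t],&p(t)&=z,
\end{align*}
have unique adapted solutions with $X,p$ continuous in $H$ and $q\in L^2_\cW$. We have $\|X\|_\infty\le c\,(|X^0|+\int_0^T|f|\,ds+\|\eta\|)$ with $c$ depending only on $\cA,\cB$, and
\begin{equation}\label{eq:dual}
(X(t),z)=(X^0,p(0))+\int_0^t[(f,p)+(\eta,q)]\,ds .
\end{equation}
\end{lem}

\begin{proof}
Cut $[0,T]$ into finitely many intervals on which $\|\cA\|_{L^1}+\|\cB\|_{L^2}\le1/2$. On each of them, the Picard map of the forward equation is a contraction for $\|\cdot\|_\infty$, which also gives the estimate. For the backward equation with a given drift $\phi\in L^1_\cW$, martingale representation gives a unique solution, and $\max(\|p\|_\infty,\|q\|)\le|z|+\int|\phi|\,ds$. So the backward Picard map is a contraction for this norm on the same intervals. It\^o's formula for $X\cdot p$ gives \eqref{eq:dual}.
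\end{proof}

\subsection{THE LQ MFC PROBLEM}

Throughout, $\cF,\cG,\cC,\cD,\cM,\cS,\cN$ are bounded measurable functions of $s\in[0,T]$ whose values are block operators of the appropriate sizes, and $\cJ_0,\cJ_T$ are block operators. We assume that $\cM,\cN,\cJ_0,\cJ_T$ are symmetric. Affine terms play no role in the kernel and are postponed to Section~\ref{sec:solving}. A control is an $\R^d$-valued process $V\in L^2_\cW$, and the state solves
\begin{equation}\label{eq:state}
dX=(\cF X+\cG V)\,ds+(\cC X+\cD V)\,dw .
\end{equation}
When $X$ starts from $\xi\in H_t$ at time $t$, we set
\[
Q_t(\xi,V)=(\cJ_TX(T),X(T))+\int_t^T\big[(\cM X,X)+2(\cS X,V)+(\cN V,V)\big]ds .
\]
The full quadratic cost is $Q(X^0,V)=(\cJ_0X^0,X^0)+Q_0(X^0,V)$.

\subsection{THE RICCATI EQUATION}

For a symmetric block operator $\cP$, put
\[
\cE(\cP)=\cF^*\cP+\cP\cF+\cC^*\cP^\sharp\cC+\cM,\quad
\cL(\cP)=\cG^*\cP+\cD^*\cP^\sharp\cC+\cS,\quad
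\cR(\cP)=\cN+\cD^*\cP^\sharp\cD .
\]
We drop the argument $\cP$ when it is clear. If $\cP(\cdot)$ is absolutely continuous and $\cP(T)=\cJ_T$, Lemma~\ref{lem:ito} on $[t,T]$ gives
\begin{equation}\label{eq:basic}
Q_t(\xi,V)=(\cP(t)\xi,\xi)+\int_t^T\big[((\dot\cP+\cE)X,X)+2(\cL X,V)+(\cR V,V)\big]ds .
\end{equation}
This leads to the equation
\begin{equation}\label{eq:ric}
\dot\cP+\cE(\cP)-\cL(\cP)^*\cR(\cP)^\dagger\cL(\cP)=0,\qquad\cP(T)=\cJ_T .
\end{equation}
It is a triangular system of $A$ matrix equations, written out in the Appendix. We call an absolutely continuous symmetric solution on $[0,T]$ \textbf{admissible} if
\begin{gather}
\cR\ge0\quad\text{and}\quad\ker\cR\subset\ker\cG\cap\ker\cD\cap\ker\cS^*\quad\text{for a.e. }s,\label{eq:A1}\\
\cG\cR^\dagger\cG^*\in L^1(0,T),\qquad\cD\cR^\dagger\cD^*\in L^\infty(0,T).\label{eq:A2}
\end{gather}
For an admissible solution we define
\begin{equation}\label{eq:ghl}
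\rho=(\cR^\dagger)^{1/2},\quad g=\cG\rho,\quad h=\cD\rho,\quad\ell=\rho\cL,\quad
\cF_\cP=\cF-g\ell,\quad\cC_\cP=\cC-h\ell .
\end{equation}
Then $g\in L^2$ and $h\in L^\infty$ by \eqref{eq:A2}, and $\ell\in L^2$ because $\ell^*\ell=\dot\cP+\cE$. So the closed-loop coefficients satisfy $\cF_\cP\in L^1$ and $\cC_\cP\in L^2$, as Lemma~\ref{lem:dual} requires. The gain $\cR^\dagger\cL$ itself need not be integrable.

\section{KERNEL ASSOCIATED WITH THE PROBLEM}\label{sec:kernel}

\subsection{DEFINITIONS AND MAIN RESULT}

Let $\cT$ be the vector space of solutions of \eqref{eq:state} with $X(0)\in H_0$ and $V\in L^2_\cW$. Several controls may generate the same trajectory, so we set
\[
\underline Q(X)=\inf\{Q(X(0),V)\mid V\in L^2_\cW\text{ generates }X\}\in[-\infty,\infty).
\]
We say that $\cT$ \textbf{admits a kernel} if there is a Hilbert space $\cH$ of bounded functions $X:[0,T]\to H$, with $X(s)\in H_s$, such that
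\begin{itemize}
\item each evaluation $X\mapsto X(t)$ is continuous on $\cH$;
\item $\cT$ is a dense subspace of $\cH$, and $\|X\|_\cH^2=\underline Q(X)$ for $X\in\cT$.
\end{itemize}
Such a space is unique. It is the functional completion of $\cT$ in the sense of \citet{Aronszajn50}. Its reproducing kernel is the family of bounded operators $K(s,t):H_t\to H_s$ determined by
\begin{equation}\label{eq:repro}
K(\cdot,t)z\in\cH,\qquad(X,K(\cdot,t)z)_\cH=(X(t),z)\qquad\text{for all }X\in\cH,\ z\in H_t .
\end{equation}
Trajectories are continuous in $H$, hence bounded. The definition therefore includes the case where $\cT$ is itself a RKHS.

\begin{thm}\label{thm:main}
In the setting of Section~\ref{sec:problem}, the following are equivalent.
\begin{enumerate}
\item[(i)] $\cT$ admits a kernel.
\item[(ii)] There is $\kappa>0$ such that $\|X\|_\infty^2\le\kappa\,Q(X^0,V)$ for all $X^0\in H_0$ and $V\in L^2_\cW$.
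\item[(iii)] For every $\alpha\in L^1_\cW$, the function $(X^0,V)\mapsto\frac12Q(X^0,V)+\int_0^T(\alpha,X)\,ds$ is bounded below.
\item[(iv)] Equation \eqref{eq:ric} has an admissible solution $\cP$ such that $\cJ:=\cJ_0+\cP(0)$ is positive definite.
\end{enumerate}
When they hold, the admissible solution is unique and we have the following.
\begin{enumerate}
\item[(a)] For $z\in H_t$, solve successively
\begin{align}
-dp&=(\cF_\cP^*p+\cC_\cP^*q)\,ds-q\,dw\quad\text{on }[0,t],&p(t)&=z,\label{eq:back}\\
dY&=(\cF_\cP Y+\cG W)\,ds+(\cC_\cP Y+\cD W)\,dw,&Y(0)&=\cJ^{-1}p(0),\label{eq:forw}
\end{align}
where $W=\cR^\dagger(\cG^*p+\cD^*q)\one_{[0,t]}$. Then $K(s,t)z=Y(s)$. If $(p',q')$ solves \eqref{eq:back} with $(s,z')$ in place of $(t,z)$, then
\begin{equation}\label{eq:sym}
(K(s,t)z,z')=(\cJ^{-1}p(0),p'(0))+\int_0^{\min(s,t)}\big(\cR^\dagger(\cG^*p+\cD^*q),\,\cG^*p'+\cD^*q'\big)\,d\tau .
\end{equation}
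\item[(b)] The space $\cH$ consists of the solutions of
\begin{equation}\label{eq:open}
dX=(\cF X+gy)\,ds+(\cC X+hy)\,dw,\qquad X(0)\in H_0,\quad y\in L^2_\cW .
\end{equation}
It equals $\cT$ if and only if $\pi\cR^\dagger\pi\in L^\infty(0,T)$, where $\pi(s)$ is the orthogonal projection onto $(\ker\cG(s)\cap\ker\cD(s))^\perp$.
\end{enumerate}
\end{thm}

\begin{remark}[Additive noise]
Let $\cC=\cD=0$, so that $\cR=\cN$, and let $\Psi(s,\tau)$ be the evolution operator of $\cF_\cP$. Then $p(\tau)=\Psi^*(t,\tau)\bE[z|\cW^\tau]$, and $K(s,t)z$ equals
\[
\Psi(s,0)\cJ^{-1}\Psi^*(t,0)\,\bE[z|\cW^0]+\int_0^{\min(s,t)}\Psi(s,\tau)(\cG\cN^\dagger\cG^*)(\tau)\Psi^*(t,\tau)\,\bE[z|\cW^\tau]\,d\tau .
\]
Under the positivity assumptions of \citet{AFB23}, condition (ii) is immediate and $\cH=\cT$. Without noise this is the formula of their Theorem~2, for end-point weights of mean-field form. The second term is the kernel of their Theorem~5.
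\end{remark}

\begin{remark}[The two integrability conditions]
Take $A=n=d=k=1$. For $dX=V\,ds$ and $Q=|X^0|^2+\int_0^TN|V|^2ds$, a kernel exists if and only if $N>0$ a.e.\ and $1/N\in L^1$. Thus $N(s)=\sqrt s$ gives a kernel without uniform convexity. The weight $N(s)=s$ gives none, although $V=0$ is optimal from every initial condition. For $dX=V\,dw$ and $Q=|X(T)|^2+\int_0^TN|V|^2ds$, we find $\cP=1$, and a kernel exists if and only if $\operatorname{ess\,inf}N>-1$.
\end{remark}

\subsection{PROOF OF THEOREM \ref{thm:main}: CONSTRUCTION OF THE KERNEL}\label{sec:suff}

We assume (iv) and prove (i), (a), (b) and uniqueness. By \eqref{eq:A1} we also have $\ker\cR\subset\ker\cL^*$. Hence
\[
\cG=g\cR^{1/2},\qquad\cD=h\cR^{1/2},\qquad\cL=\cR^{1/2}\ell ,
\]
and \eqref{eq:basic} becomes a completion of the square:
\begin{equation}\label{eq:square}
Q_t(\xi,V)=(\cP(t)\xi,\xi)+\int_t^T|\cR^{1/2}V+\ell X|^2ds .
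\end{equation}

\emph{Step 1: the space.} Let $\bU$ be the closed subspace of those $u\in L^2_\cW$ with $\cR\cR^\dagger u=u$. Equip $\bX=H_0\times\bU$ with the Hilbert norm $\|(X^0,u)\|_\bX^2=(\cJ X^0,X^0)+\|u\|^2$. Denote by $\Gamma(X^0,u)$ the solution of
\begin{equation}\label{eq:closed}
dX=(\cF_\cP X+gu)\,ds+(\cC_\cP X+hu)\,dw,\qquad X(0)=X^0 .
\end{equation}
Since $g\in L^2$ and $h\in L^\infty$, Lemma~\ref{lem:dual} shows that $\Gamma:\bX\to C([0,T];H)$ is bounded. Its null space is $\{(0,y)\in\bX\mid gy=0,\ hy=0\}$. We define $\cH=\Ran\Gamma$, with the norm of $\bX/\ker\Gamma$. This is a Hilbert space of bounded adapted functions on which evaluations are continuous.

\emph{Step 2: the norm.} Let $(X^0,V)$ generate $X\in\cT$, and put $u=\cR^{1/2}V+\ell X\in\bU$. Then $X=\Gamma(X^0,u)$, and $Q(X^0,V)=\|(X^0,u)\|_\bX^2$ by \eqref{eq:square}. So $\cT\subset\cH$ and $\|X\|_\cH^2\le\underline Q(X)$.

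For the reverse inequality, let $\chi_i$ be the indicator of $\{s\mid|\rho(s)|\le i\}$. For any $y\in\bU$,
\begin{equation}\label{eq:trunc}
V_i:=\chi_i\rho y\in L^2_\cW,\qquad\cG V_i=\chi_igy,\qquad\cD V_i=\chi_ihy,\qquad\cR^{1/2}V_i=\chi_iy\to y\ \text{ in }L^2_\cW .
\end{equation}
If $(0,y)\in\ker\Gamma$, then $V+V_i$ also generates $X$, and
\[
\underline Q(X)\le Q(X^0,V+V_i)=\|(X^0,u+\chi_iy)\|_\bX^2\longrightarrow\|(X^0,u+y)\|_\bX^2 .
\]
Minimizing over such $y$ gives $\underline Q(X)\le\|X\|_\cH^2$.

\emph{Step 3: density.} Let $X=\Gamma(X^0,u)$ and $y=u-\ell X\in\bU$. Then $X$ solves \eqref{eq:open}. Let $X_i\in\cT$ be generated by $(X^0,V_i)$, with $V_i$ as in \eqref{eq:trunc}. It solves \eqref{eq:open} with $\chi_iy$ in place of $y$, so $\|X_i-X\|_\infty\to0$. By Step~2, $X_i=\Gamma(X^0,u_i)$ with $u_i=\chi_iy+\ell X_i$. As $\ell\in L^2$, we get $u_i\to u$ in $L^2_\cW$, and so $X_i\to X$ in $\cH$. This proves (i).

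The same approximation on $[t,T]$ with $u=0$ shows, by \eqref{eq:square}, that $(\cP(t)\xi,\xi)=\inf_VQ_t(\xi,V)$. It does not use the positivity of $\cJ$. Hence there is at most one admissible solution.

\emph{Step 4: the reproducing property.} With $(p,q)$ as in \eqref{eq:back}, set
\[
E_{t,z}=\big(\cJ^{-1}p(0),\ (g^*p+h^*q)\one_{[0,t]}\big)\in\bX .
\]
Equation \eqref{eq:forw} says that $Y=\Gamma E_{t,z}$, so $Y\in\cH$. By \eqref{eq:dual}, every $X=\Gamma(X^0,u)$ satisfies
\begin{equation}\label{eq:eval}
(X(t),z)=(X^0,p(0))+\int_0^t(u,g^*p+h^*q)\,ds=\big((X^0,u),E_{t,z}\big)_\bX .
\end{equation}
In particular $E_{t,z}$ is orthogonal to $\ker\Gamma$. The right-hand side of \eqref{eq:eval} is therefore $(X,Y)_\cH$, which proves \eqref{eq:repro}. Applying \eqref{eq:eval} to $Y$ at $(s,z')$ gives $(Y(s),z')=(E_{t,z},E_{s,z'})_\bX$, which is \eqref{eq:sym}.

\emph{Step 5: completeness of $\cT$.} We saw that the elements of $\cH$ solve \eqref{eq:open}. Conversely, let $X$ solve \eqref{eq:open}. Replacing $y$ by $\cR\cR^\dagger y$ does not change the equation, and then $X=\Gamma(X(0),y+\ell X)\in\cH$. A control $V$ generates this $X$ if and only if $\cG V=\cG\rho y$ and $\cD V=\cD\rho y$, that is, $\pi V=\pi\rho y$. So $\cH=\cT$ if and only if $\pi\rho y\in L^2_\cW$ for all $y\in L^2_\cW$. This holds if $\pi\rho\in L^\infty$. If it holds, then taking $y=\vartheta_a\varphi$ with $\varphi$ deterministic shows that each block of $\pi\rho$ multiplies $L^2(0,T;\R^d)$ into itself, so it is essentially bounded. This proves (b).

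\subsection{PROOF OF THEOREM \ref{thm:main}: NECESSITY}

Assume (i). The evaluations are continuous and pointwise bounded on $\cH$, so they are uniformly bounded by the Banach--Steinhaus theorem. Since $\|X\|_\cH^2\le Q(X^0,V)$, we obtain (ii).

Clearly (ii) implies (iii). Assume (iii). Taking $\alpha=0$ gives $Q\ge0$. As $(X^0,V)$ ranges over the symmetric set $\{Q\le1\}$, the linear forms $\alpha\mapsto\int_0^T(\alpha,X)\,ds$ are pointwise bounded on $L^1_\cW$. Their norms are $\|X\|_\infty$, as one sees by taking $\alpha=X\one_\Delta$ for short intervals $\Delta$. The Banach--Steinhaus theorem and homogeneity give (ii).

It remains to prove that (ii) implies (iv). For $\eps\in(0,1]$, let $Q^\eps_t$, $Q^\eps$ and $\cR^\eps(\cP)=\cR(\cP)+\eps I$ be obtained by replacing $\cN$ with $\cN+\eps I$. Below, $c,c_0,c_1$ denote constants which depend only on the data and on $\kappa$, and not on $\eps$.

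\emph{Step 1: the cost of a feedback.} Let $\Theta(\cdot)$ be a bounded measurable block operator. Let $\cP=\cP_\Theta$ solve the linear equation
\begin{equation}\label{eq:lyap}
\dot\cP+\cE(\cP)+\Theta^*\cL(\cP)+\cL(\cP)^*\Theta+\Theta^*\cR^\eps(\cP)\Theta=0,\qquad\cP(T)=\cJ_T .
\end{equation}
For the control $V=\Theta X+v$, identity \eqref{eq:basic} reads
\begin{equation}\label{eq:feedback}
Q^\eps_t(\xi,V)=(\cP(t)\xi,\xi)+\int_t^T\big[2((\cL+\cR^\eps\Theta)X,v)+(\cR^\eps v,v)\big]ds .
\end{equation}
We first claim that
\begin{equation}\label{eq:needle}
\cR(\cP_\Theta)\ge\kappa^{-1}\cD^*\cD\quad\text{for a.e. }s .
\end{equation}
Take $X^0=0$ and $v=\vartheta_ae\,\one_{[t,t+\delta]}$ with $e\in\R^d$. Then $X=0$ on $[0,t]$ and $\|X\|_\infty=O(\delta^{1/2})$. It follows that $X(t+\delta)=\int_t^{t+\delta}\cD v\,dw+O(\delta)$ in $H$. By (ii),
\[
Q^\eps(0,V)\ge\kappa^{-1}|X(t+\delta)|^2+\eps\int_t^{t+\delta}|V|^2ds .
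\]
We evaluate the left side by \eqref{eq:feedback} and cancel the term $\eps\delta|e|^2$. Writing $R_a$ and $D_a$ for the blocks of $\cR(\cP_\Theta)$ and $\cD$, we get
\[
\int_t^{t+\delta}R_ae\cdot e\,ds\ge\kappa^{-1}\int_t^{t+\delta}|D_ae|^2ds-O(\delta^{3/2}).
\]
Dividing by $\delta$ and letting $\delta\to0$ at Lebesgue points proves \eqref{eq:needle}.

We next claim that an upper bound gives a lower bound:
\begin{equation}\label{eq:lower}
\cP_\Theta(t)\le c_0I\quad\Longrightarrow\quad\cP_\Theta(t)\ge-c_1I,
\end{equation}
where $c_1$ depends on $c_0$ but not on $t$, $\Theta$ or $\eps$. Let $e\in\R^n$ be a unit vector and $Z$ the uncontrolled trajectory starting from $\vartheta_ae$. Use the control $0$ before $t$ and the feedback $\Theta$ afterwards. Since $Q^\eps\ge0$, \eqref{eq:feedback} gives $(\cP_\Theta(t)Z(t),Z(t))\ge-c$. So $\cY=c_0I-\cP_\Theta(t)\ge0$ satisfies $(\cY Z(t),Z(t))\le c$. The vector $m(s)=\bE[\vartheta_aZ(s)]=\bE[\vartheta_a\Pi_aZ(s)]$ solves $\dot m=F_am$, $m(0)=e$, by \eqref{eq:theta}. The Cauchy--Schwarz inequality gives
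\[
Y_am(t)\cdot m(t)\le(Y_a\Pi_aZ(t),\Pi_aZ(t))\le c .
\]
The fundamental matrix of $F_a$ has a bounded inverse on $[0,T]$. Hence $|Y_a|\le c$, which proves \eqref{eq:lower}.

\emph{Step 2: the perturbed Riccati equation.} Fix $\eps$. Set $\Theta_0=0$ and
\[
\cP^{(i)}=\cP_{\Theta_i},\qquad\Theta_{i+1}=-\cR^\eps(\cP^{(i)})^{-1}\cL(\cP^{(i)}).
\]
Each $\Theta_{i+1}$ is bounded, since $\cR^\eps(\cP^{(i)})\ge\eps I$ by \eqref{eq:needle}. Apply \eqref{eq:feedback} with $\Theta=\Theta_i$ to the control $V=\Theta_{i+1}X$. The left side is $(\cP^{(i+1)}(t)\xi,\xi)$ and the integrand is $-(\cR^\eps v,v)\le0$. Thus $\cP^{(i+1)}\le\cP^{(i)}\le\cP^{(0)}$. As $\cP^{(0)}$ does not depend on $\eps$, \eqref{eq:lower} gives $|\cP^{(i)}|\le c$.

Consequently $\cP^{(i)}$ converges pointwise to some $\cP_\eps$, and $\Theta_i$ converges boundedly almost everywhere. Put $\cR_\eps=\cR^\eps(\cP_\eps)$ and $\ell_\eps=\cR_\eps^{-1/2}\cL(\cP_\eps)$. Passing to the limit in \eqref{eq:needle} and in the integral form of \eqref{eq:lyap}, we obtain
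\begin{gather}
|\cP_\eps|\le c,\qquad\cR_\eps\ge\eps I+\kappa^{-1}\cD^*\cD,\label{eq:epsbounds}\\
\cP_\eps(t)=\cJ_T+\int_t^T\big[\cE(\cP_\eps)-\ell_\eps^*\ell_\eps\big]ds .\label{eq:epsric}
\end{gather}
By \eqref{eq:basic},
\begin{equation}\label{eq:epssquare}
Q^\eps_t(\xi,V)=(\cP_\eps(t)\xi,\xi)+\int_t^T|\cR_\eps^{1/2}V+\ell_\eps X|^2ds .
\end{equation}
So $(\cP_\eps(t)\xi,\xi)=\min_VQ^\eps_t(\xi,V)$. It follows that $\cP_\eps$ and $\cR_\eps$ decrease as $\eps\downarrow0$. By (ii), it also follows that $\cJ_0+\cP_\eps(0)\ge\kappa^{-1}I$.

\emph{Step 3: the $L^1$ bound.} This is the key estimate. Taking the trace of each block in \eqref{eq:epsric} at $t=0$ gives $\int_0^T|\ell_\eps|^2ds\le c$. We can therefore cut $[0,T]$ into intervals $\Delta=[t_0,t_1]$ such that
\[
\int_\Delta|\ell_\eps|^2ds\le\frac1{4\kappa} .
\]
The intervals depend on $\eps$, but their number is bounded independently of $\eps$.

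Fix one of them, a level $a$ and a deterministic $\varphi\in L^2(\Delta;\R^d)$. Start from $X^0=0$ and use the control
\[
V=0\ \text{ before }t_0,\qquad V=\cR_\eps^{-1/2}\vartheta_a\varphi\ \text{ on }\Delta,\qquad V=-\cR_\eps^{-1/2}\ell_\eps X\ \text{ after }t_1 .
\]
The integrand of \eqref{eq:epssquare} vanishes outside $\Delta$. By (ii) and $Q\le Q^\eps$,
\[
\|X\|_\infty\le\sqrt\kappa\,\Big(\int_\Delta|\vartheta_a\varphi+\ell_\eps X|^2ds\Big)^{1/2}\le\sqrt\kappa\,\|\varphi\|_{L^2}+\tfrac12\|X\|_\infty .
\]
So $\|X\|_\infty\le2\sqrt\kappa\,\|\varphi\|_{L^2}$. On $\Delta$, the vector $m(s)=\bE[\vartheta_aX(s)]$ solves $\dot m=F_am+G_aR_{\eps,a}^{-1/2}\varphi$ with $m(t_0)=0$, and $|m|\le\|X\|_\infty$. Hence
\[
\Big|\int_\Delta G_aR_{\eps,a}^{-1/2}\varphi\,ds\Big|\le2\sqrt\kappa\,(1+\|\cF\|_{L^1})\,\|\varphi\|_{L^2} .
\]
As $\varphi$ is arbitrary, each row of $G_aR_{\eps,a}^{-1/2}$ has norm at most $c$ in $L^2(\Delta)$. Summing over rows, levels and intervals shows that $\cG\cR_\eps^{-1/2}$ is bounded in $L^2(0,T)$.

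By \eqref{eq:epsbounds} we also have
\begin{equation}\label{eq:Dbound}
\cD\cR_\eps^{-1}\cD^*\le\kappa I .
\end{equation}
Then $\cR_\eps^{-1/2}\cS=\ell_\eps-\cR_\eps^{-1/2}\cG^*\cP_\eps-\cR_\eps^{-1/2}\cD^*\cP_\eps^\sharp\cC$ is bounded in $L^2(0,T)$ too. Placing the three operators side by side as $\cZ=(\cG^*\ \ \cD^*\ \ \cS)$, which does not depend on $\eps$, we have proved
\begin{equation}\label{eq:L1}
\sup_{0<\eps\le1}\int_0^T|\cZ^*\cR_\eps^{-1}\cZ|\,ds<\infty .
\end{equation}

\emph{Step 4: the limit.} As $\eps\downarrow0$, $\cP_\eps$ decreases to a bounded $\cP$, and $\cR_\eps$ decreases to $\cR=\cR(\cP)\ge0$. If positive definite matrices $R_\eps$ decrease to $R$, then for every vector $x$
\[
R_\eps^{-1}x\cdot x=\sup_v\,(2x\cdot v-R_\eps v\cdot v)\ \uparrow\ \sup_v\,(2x\cdot v-Rv\cdot v)=
\begin{cases}R^\dagger x\cdot x&\text{if }x\in\Ran R,\\+\infty&\text{otherwise.}\end{cases}
\]
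Apply this to the columns of the blocks of $\cZ$. By \eqref{eq:L1} and monotone convergence, $\Ran\cZ\subset\Ran\cR$ almost everywhere, which is \eqref{eq:A1}. The same formula then gives $\cZ^*\cR_\eps^{-1}\cZ\uparrow\cZ^*\cR^\dagger\cZ$, and the limit is in $L^1(0,T)$. Together with \eqref{eq:Dbound}, this is \eqref{eq:A2}.

Finally, $\cL(\cP_\eps)=\cZ\,\Xi_\eps$, where $\Xi_\eps$ is the column with entries $\cP_\eps$, $\cP_\eps^\sharp\cC$ and $I$. This column is uniformly bounded and converges pointwise. So
\[
\ell_\eps^*\ell_\eps=\Xi_\eps^*(\cZ^*\cR_\eps^{-1}\cZ)\,\Xi_\eps\longrightarrow\cL(\cP)^*\cR^\dagger\cL(\cP)\quad\text{a.e.},\qquad|\ell_\eps^*\ell_\eps|\le c\,|\cZ^*\cR^\dagger\cZ| .
\]
By dominated convergence in \eqref{eq:epsric}, $\cP$ is absolutely continuous and solves \eqref{eq:ric}. It is admissible, and $\cJ_0+\cP(0)\ge\kappa^{-1}I$. This proves (iv) and the theorem. \hfill$\blacksquare$

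\section{SOLVING MFC PROBLEMS WITH THE KERNEL}\label{sec:solving}

\subsection{TRAJECTORIES STARTING FROM ZERO}

When the initial state is prescribed, the relevant space is $\cT^1=\{\xi\in\cT\mid\xi(0)=0\}$. We define what it means for $\cT^1$ to admit a kernel as we did for $\cT$, and we write $\cH^1$ and $K^1$ for the completion and its kernel. The weight $\cJ_0$ plays no role here.

\begin{prop}\label{prop:null}
If \eqref{eq:ric} has an admissible solution, then $\cT^1$ admits a kernel, and $K^1(s,t)z=Y(s)$ is given by \eqref{eq:back}--\eqref{eq:forw} with the initial condition replaced by $Y(0)=0$. If $\cS=0$, the following are equivalent: \eqref{eq:ric} has an admissible solution; $\cT^1$ admits a kernel; there is $\kappa>0$ such that
\begin{equation}\label{eq:null}
\|\xi\|_\infty^2\le\kappa\,Q_0(0,V)\quad\text{whenever }V\text{ generates }\xi\in\cT^1 .
\end{equation}
\end{prop}

\begin{proof}
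Steps 1--4 of Section~\ref{sec:suff}, with $\{0\}\times\bU$ in place of $\bX$, prove the first assertion. A kernel for $\cT^1$ gives \eqref{eq:null} by the Banach--Steinhaus theorem. Now assume \eqref{eq:null} and $\cS=0$. Write $X\in\cT$ as $Z+\xi$, where $Z$ is uncontrolled and starts from $X^0$. Since $\|Z\|_\infty\le c|X^0|$,
\[
Q_0(X^0,V)\ge Q_0(0,V)-c|X^0|\,\|\xi\|_\infty-c|X^0|^2\ge\frac1{2\kappa}\|\xi\|_\infty^2-c'|X^0|^2 .
\]
So condition (ii) of Theorem~\ref{thm:main} holds for $\cJ_0=(c'+1)I$. Hence \eqref{eq:ric}, which does not involve $\cJ_0$, has an admissible solution.
\end{proof}

\subsection{NONLINEAR TERMINAL COSTS}

Let $\cS=0$ and assume that \eqref{eq:ric} has an admissible solution. Fix $X^0\in H_0$, $f,\alpha\in L^1_\cW$ and $\eta\in L^2_\cW$, and let $X$ follow the affine dynamics of \eqref{eq:intro}. For a continuous $\Phi:H\to\R$, we minimize
\[
J(V)=\int_0^T\Big[\tfrac12(\cM X,X)+\tfrac12(\cN V,V)+(\alpha,X)\Big]ds+\tfrac12(\cJ_TX(T),X(T))+\Phi(X(T)).
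\]
Following \citet{AFB23}, we write $X=X_0+\xi$, where $X_0$ is the state for $V=0$ and $\xi\in\cT^1$. Up to an additive constant, the infimum of $J$ over the controls generating $\xi$ is
\[
\widetilde J(\xi)=\tfrac12\|\xi\|_{\cH^1}^2+\int_0^T(\cM X_0+\alpha,\xi)\,ds+(\cJ_TX_0(T),\xi(T))+\Phi(X_0(T)+\xi(T)).
\]
This function is continuous on $\cH^1$, so it has the same infimum on $\cT^1$ and on $\cH^1$. For $\lambda\ge0$, let $\mathfrak C_\lambda$ be the class of continuous, G\^ateaux differentiable $\Phi:H\to\R$ such that $\Phi+\frac\lambda2|\cdot|^2$ is convex.

\begin{thm}\label{thm:nonlinear}
Let $\cS=0$, assume that \eqref{eq:ric} has an admissible solution, and let $\lambda\ge0$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\lambda\,\|K^1(T,T)\|<1$, where the norm is the operator norm on $H$.
\item[(ii)] Equation \eqref{eq:ric} with terminal value $\cJ_T-\lambda I$ has an admissible solution.
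\item[(iii)] $\inf_VJ(V)>-\infty$ for every $\Phi\in\mathfrak C_\lambda$.
\end{enumerate}
In this case, for every $\Phi\in\mathfrak C_\lambda$, the equation
\begin{equation}\label{eq:euler}
\hat\xi=-\int_0^TK^1(\cdot,t)\big(\cM X_0+\alpha\big)(t)\,dt-K^1(\cdot,T)\Big[\cJ_TX_0(T)+\nabla\Phi\big(X_0(T)+\hat\xi(T)\big)\Big]
\end{equation}
has a unique solution in $\cH^1$, which is the unique minimizer of $\widetilde J$. The states of every minimizing sequence of $J$ converge to $X_0+\hat\xi$ for $\|\cdot\|_\infty$.
\end{thm}

\begin{proof}
Put $Q^\lambda(\xi)=\|\xi\|_{\cH^1}^2-\lambda|\xi(T)|^2$. By \eqref{eq:repro}, $\|K^1(T,T)\|$ is the squared norm of the evaluation at $T$. So (i) is equivalent to the existence of $c>0$ with
\begin{equation}\label{eq:gap}
|\xi(T)|^2\le c\,Q^\lambda(\xi)\quad\text{on }\cH^1,
\end{equation}
and it implies $Q^\lambda\ge\mu\|\cdot\|_{\cH^1}^2$ with $\mu=1-\lambda\|K^1(T,T)\|>0$. By Proposition~\ref{prop:null} and density, (ii) is equivalent to a bound $\|\xi\|_\infty^2\le c\,Q^\lambda(\xi)$ on $\cH^1$. Hence (i) and (ii) are equivalent.

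Assume (i) and let $\Phi\in\mathfrak C_\lambda$. Then $\widetilde J-\frac\mu2\|\cdot\|_{\cH^1}^2$ is convex and continuous. So $\widetilde J$ has a unique critical point $\hat\xi$, and
\[
\widetilde J(\xi)\ge\widetilde J(\hat\xi)+\tfrac\mu2\|\xi-\hat\xi\|_{\cH^1}^2 .
\]
This gives (iii) and the convergence of minimizing sequences. By the reproducing property, \eqref{eq:euler} says exactly that the gradient of $\widetilde J$ vanishes.

Assume (iii) and take $\Phi(Z)=-\frac\lambda2|Z|^2+(z,Z)$ with $z\in H$. Up to a constant, $\widetilde J(\xi)=\frac12Q^\lambda(\xi)+l(\xi)+(z,\xi(T))$, where the linear form $l$ does not depend on $z$. As this is bounded below, $Q^\lambda\ge0$, and $l(\xi)+(z,\xi(T))$ is bounded on the symmetric set $\{Q^\lambda\le1\}$. Subtracting the case $z=0$, we see that $(z,\xi(T))$ is bounded on this set for each $z$. The Banach--Steinhaus theorem and homogeneity give \eqref{eq:gap}.
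\end{proof}

\section{MEAN-VARIANCE PORTFOLIO SELECTION}\label{sec:mv}

Take $n=1$, $A=2$ and $\Pi_1=\bE$, so that all $\nu(j)=2$. The wealth follows
\[
dX=(rX+b\cdot V)\,ds+\sigma^*V\cdot dw ,
\]
where $r(s)\in\R$, $b(s)\in\R^d$ and $\sigma(s)\in\R^{d\times k}$ are bounded, measurable and deterministic. We make no assumption on the rank of $\sigma$. The weights are $\cM=\cS=\cN=0$ and $\cJ_T=\Pi_2$, so that $Q_0=\Var X(T)$. We write
\[
\theta=\sigma^\dagger b,\qquad\beta(s)=\exp\int_s^Tr\,d\tau,\qquad\Lambda(s)=\int_s^T|\theta|^2d\tau .
\]

\begin{prop}\label{prop:mv}
The space $\cT^1$ admits a kernel if and only if $b(s)\in\Ran\sigma(s)$ for a.e.\ $s$ and $\Lambda(0)<\infty$. In this case $K^1(s,t)z=Y(s)$, where $p(t)=z$, $Y(0)=0$ and
\begin{align*}
-dp&=\big[rp-|\theta|^2(p-\bE p)-\theta\cdot(q-\bE q)\big]ds-q\cdot dw,\\
dY&=rY\,ds+\big[\beta^{-2}e^{\Lambda}(\theta p+\sigma^\dagger\sigma q)\one_{[0,t]}-\theta(Y-\bE Y)\big]\cdot(dw+\theta\,ds).
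\end{align*}
If moreover $\Lambda(0)>0$, then $\|K^1(T,T)\|=e^{\Lambda(0)}$.
\end{prop}

\begin{proof}
Write $\cP=\Sigma\Pi_1+P\Pi_2$. Then $\cP^\sharp=PI$, $\cR=P\sigma\sigma^*$ and $\cL=b\cP$. With $\psi=b\cdot(P\sigma\sigma^*)^\dagger b$, equation \eqref{eq:ric} reads
\[
\dot P=(\psi P-2r)P,\quad P(T)=1,\qquad\dot\Sigma=(\psi\Sigma-2r)\Sigma,\quad\Sigma(T)=0 .
\]
For an admissible solution, $\psi\in L^1$, so $P$ is continuous and positive. Then \eqref{eq:A1} says that $b\in\Ran\sigma$, and $|\theta|^2=P\psi$ is integrable. Conversely, under these two conditions, $P=\beta^2e^{-\Lambda}$ and $\Sigma=0$ form an admissible solution, with $\cD\cR^\dagger\cD^*=\sigma^\dagger\sigma/P$. We find $\cF_\cP=r-|\theta|^2\Pi_2$ and $\cC_\cP=-\theta\Pi_2$. Proposition~\ref{prop:null} gives the criterion and the formula.

For the norm, let $0<\lambda<1$ and take the terminal values $P(T)=1-\lambda$ and $\Sigma(T)=-\lambda$. An admissible solution must have $P=(1-\lambda)\beta^2e^{-\Lambda}$, $\Sigma<0$ and
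\[
\frac{\beta(s)^2}{\Sigma(s)}=-\frac1\lambda+\frac{e^{\Lambda(s)}-1}{1-\lambda}.
\]
These formulas define an admissible solution exactly when the right side is negative on $[0,T]$, that is, when $\lambda<e^{-\Lambda(0)}$. Since $e^{-\Lambda(0)}<1$, Theorem~\ref{thm:nonlinear} gives $\|K^1(T,T)\|=e^{\Lambda(0)}$.
\end{proof}

Conditions on the market price of risk $\theta$ are familiar from mean-variance hedging, where they make the space of terminal gains closed in $L^2$; see \citet{DMSSS97} for general semimartingales. By Theorem~\ref{thm:nonlinear}, when $b=\sigma\theta$ and $0<\Lambda(0)<\infty$, the criterion $\frac12\Var X(T)+\Phi(X(T))$ is bounded below for all $\Phi\in\mathfrak C_\lambda$ exactly when $\lambda<e^{-\Lambda(0)}$.

\begin{remark}[Efficient portfolios and the role of the completion]
Assume that the kernel exists. Let $X^0$ be deterministic and $\Phi(Z)=-\gamma\,\bE Z$ with $\gamma>0$. Then \eqref{eq:euler} reads $\hat\xi=\gamma K^1(\cdot,T)1$. For $z=1$ and $t=T$ we have $p=\beta$ and $q=0$, and substitution gives
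\[
K^1(s,T)1=\beta(s)^{-1}\big(e^{\Lambda(0)}-e^{\Lambda(s)}\zeta(s)\big),\qquad d\zeta=-\zeta\,\theta\cdot dw,\quad\zeta(0)=1 .
\]
The optimal excess wealth has mean $\gamma(e^{\Lambda(0)}-1)$ and variance $\gamma^2(e^{\Lambda(0)}-1)$. This is the efficient frontier found by \citet{ZL00} for a nondegenerate volatility.

Now take $d=k=1$, $r=0$, $\sigma(s)=s$ and $b(s)=s^{2/3}$. Then $\theta=s^{-1/3}$ is square integrable, so the kernel exists. The only process generating $\hat\xi$ is $V=\gamma s^{-4/3}e^{\Lambda}\zeta$, which is not in $L^2_\cW$. Thus $J$ has no minimizer, while the kernel still gives the limit of the states of all minimizing sequences.
\end{remark}

\subsection*{APPENDIX: MATRIX FORM OF THE CRITERION}

Let $C_{aj}$ and $D_{aj}$ be the parts of the blocks $C_a$ and $D_a$ which multiply $dw^j$, and abbreviate $P_{aj}=P_{\max(a,\nu(j))}$. By \eqref{eq:sharp}, the blocks of $\cR$ and $\cL$ are
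\[
R_a=N_a+\sum_jD_{aj}^*P_{aj}D_{aj},\qquad L_a=G_a^*P_a+\sum_jD_{aj}^*P_{aj}C_{aj}+S_a ,
\]
and \eqref{eq:ric} is the system
\[
\dot P_a+F_a^*P_a+P_aF_a+\sum_jC_{aj}^*P_{aj}C_{aj}+M_a-L_a^*R_a^\dagger L_a=0,\qquad P_a(T)=J_{T,a}.
\]
The $a$-th equation involves only $P_a,\dots,P_A$, so the system is solved from $a=A$ downwards. Condition (iv) of Theorem~\ref{thm:main} asks, for each $a$, that $J_{0,a}+P_a(0)$ be positive definite, that $R_a\ge0$ and $\ker R_a\subset\ker G_a\cap\ker D_a\cap\ker S_a^*$ almost everywhere, and that
\[
\int_0^T|G_aR_a^\dagger G_a^*|\,ds<\infty,\qquad\operatorname*{ess\,sup}_{s\in[0,T]}|D_aR_a^\dagger D_a^*|<\infty .
\]
For $A=2$ without common noise, $P_{aj}=P_2$ for all $a$ and $j$. Then $P_2$ governs the deviation from the mean and $P_1$ governs the mean, and the system is that of \citet{Yong13} with pseudo-inverses in place of inverses.

\end{document}
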